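# Exact Asymptotics of the Positive Definiteness Constraint in Graphical Horseshoe Priors with Unit Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical horseshoe and related priors assign independent normal scale mixtures to the off-diagonal entries of a precision matrix, and then discard the matrices that are not positive definite. We determine the effect of this truncation as the dimension $p$ grows. We assume that the diagonal is fixed at one, that the global scale is $t/\sqrt p$, and that the logarithm of the local scale has a positive, strictly log-concave density. The last condition covers the horseshoe, Laplace, normal-gamma and Student priors. The probability of positive definiteness is $\exp[-\{\mathcal R(t)+o(1)\}p^2/2]$, where $\mathcal R$ is explicit up to one scalar equation. This is also the lower-tail large deviation rate for the largest eigenvalue of a class of non-Gaussian Wigner matrices with zero diagonal. When $\mathcal R(t)>0$, the limit law of a rescaled entry is its original law multiplied by a normal factor, and the spectrum converges to an explicit density that is unbounded at zero. For the horseshoe this happens at every $t>0$, so the limit law keeps the pole and loses the heavy tails.

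*Keywords:* Gaussian graphical model; global-local shrinkage; large deviations; log-concavity; Wigner matrix.

## 1 Introduction

Many Bayesian methods for inverse covariance matrices specify the prior one entry at a time. The Bayesian graphical lasso (Wang, 2012) uses Laplace densities. The graphical horseshoe (Li, Craig and Bhadra, 2019) uses the horseshoe density of Carvalho, Polson and Scott (2010). In both, the product of these densities is restricted to the positive definite cone.

The case for such a prior is usually made from its univariate factor. Li, Craig and Bhadra obtain a Kullback–Leibler risk bound from the pole of the horseshoe density, and a bias bound, for known diagonal, from its tails. Neither calculation accounts for the restriction. Yet in high dimensions the product measure may put almost no mass on the cone. The prior is then conditioned on a rare event, and its marginals need not resemble the densities used to define it.

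In this paper we find the probability of that event to leading exponential order, together with the conditional limit laws of the entries and the eigenvalues. We take a unit diagonal and a global scale $\tau=t/\sqrt p$, and assume that the log local scale has a positive, strictly log-concave density. The constraint acts on each rescaled entry through a factor $\exp(-ax^2/2)$. The number $a$ solves an explicit equation, and it is positive exactly when the untruncated rescaled entry has variance above $1/4$. The horseshoe has infinite variance, so $a>0$ for every $t$.

The main difficulty is that the truncated horseshoe is neither rotation invariant nor log-concave. We show that the logarithms of its local scales are nevertheless jointly log-concave, which gives concentration at speed $p^2$. We then write the matrix as a Gram matrix of unit vectors. Each column has a tractable full conditional in this representation, and these conditionals yield closed equations for the limit.

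The rest of this section reviews earlier work. Section 2 gives the model and its two structural properties. Section 3 treats the normalizing constant, and Section 4 the marginals and the spectrum. Section 5 covers a hyperprior on $\tau$, bounded random diagonals, and the posterior when $n=o(p)$. Section 6 concludes. Proofs are in the Supplementary Material.

### 1.1 Related Works on Truncated Priors and Random Matrices

Wang (2012) observed numerically that truncation pulls the off-diagonal entries toward zero. The closest theoretical work is that of Carter and Rossell (2026). In our notation, for a base density with variance $\sigma^2$ and finite fourth moment, they show that the probability of positive definiteness tends to one if $t\sigma<1/2$ and to zero if $t\sigma>1/2$. They also show that the marginals are asymptotically unchanged when the logarithm of this probability is $o(p^2)$. We identify the rate and the marginals beyond their threshold, and need no moments of the base density. The contraction theorem of Sagar et al. (2021) for the graphical horseshoe concerns a different regime, with $p=o(n)$, a very small global scale, and eigenvalues restricted to a fixed interval.

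In random matrix terms, positive definiteness is a lower-tail event for the largest eigenvalue. For the invariant Gaussian ensembles, its rate follows from the explicit eigenvalue density (Ben Arous and Guionnet, 1997; Dean and Majumdar, 2006). For non-Gaussian entries, large deviation principles are known at speeds slower than $p^2$, both for the spectral measure (Bordenave and Caputo, 2014) and for the upper tail of the largest eigenvalue (Augeri, 2016; Guionnet and Husson, 2020). We know of no earlier determination of the speed-$p^2$ rate for the entry laws considered here.

Our log-concavity argument adapts the proof of the B-inequality by Cordero-Erausquin, Fradelizi and Maurey (2004). Eskenazis, Nayar and Tkocz (2018) combined that inequality with Prékopa's theorem for normal scale mixtures. Both results concern centrally symmetric sets. Our constraint set is not centrally symmetric, and we use another symmetry in its place. We also use the passage from transport inequalities to concentration due to Marton (1996), and rank-one resolvent calculations in the style of Silverstein and Bai (1995).

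## 2 The Truncated Prior

### 2.1 The Hierarchical Model

Let $\Omega=(\omega_{ij})$ be symmetric of order $p$, and let $N=p(p-1)/2$. Before truncation,
$$
\omega_{ii}=1,\qquad \omega_{ij}\mid\lambda_{ij}\sim\mathrm{Normal}(0,\lambda_{ij}^2\tau^2)\quad(i<j),\qquad \tau=t/\sqrt p,
$$
and the pairs $(\lambda_{ij},\omega_{ij})$ are independent and identically distributed. We assume the following throughout.

**Condition A.** The density of $\log\lambda_{ij}^2$ is $\exp(-\varphi)$ for a strictly convex $\varphi:\mathbb R\to\mathbb R$.

For the horseshoe, $\lambda_{ij}$ is half-Cauchy and $\varphi(y)=\log\cosh(y/2)$ up to a constant. Condition A also holds when $\lambda_{ij}^2$ is gamma, inverse gamma or beta prime. These cases include the Laplace, normal-gamma and Student priors. Two-component spike-and-slab priors are not covered.

With half-Cauchy scales, the truncated model is the graphical horseshoe prior given $\tau$ and a unit diagonal. Any other common diagonal value can be absorbed into $\tau$. Some restriction on the diagonal is needed to speak of prior probabilities: increasing the diagonal preserves positive definiteness, so a flat prior on $(0,\infty)$ has infinite mass. Section 5 allows a flat prior on a bounded interval.

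Let $f$ be the density of $\omega_{ij}/\tau$ before truncation, and let $\sigma^2\in(0,\infty]$ be its variance. For a pair $e=\{i,j\}$, put
$$
x_e=\sqrt p\,\omega_{ij},\qquad T_e=\log(t^2\lambda_{ij}^2),\qquad \theta_e=\exp(-T_e).
$$
Before truncation, $x_e$ has conditional precision $\theta_e$ and marginal density $f_t(x)=f(x/t)/t$. Let $K\subset\mathbb R^N$ be the convex set of $x$ for which $\Omega$ is positive definite, and define
$$
P(T)=\Pr(x\in K\mid T),\qquad c_p(t)=\Pr(x\in K).
$$
The truncated prior $\Pi$ is the law of $(T,x)$ given $x\in K$.

### 2.2 Log-concavity of the Local Scales

**Theorem 2.1.** *For every $p$, the function $\log P$ is concave on $\mathbb R^N$. Hence, under Condition A, the law of $T$ under $\Pi$ is log-concave, and $\log c_p(t)$ is concave in $\log t$.*

The proof uses the fact that changing the sign of one row and the corresponding column preserves positive definiteness. This centers every entry, whatever the local scales.

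### 2.3 A Data-augmented Representation

The Gram matrix of $p$ independent uniform unit vectors in $\mathbb R^m$, $m\ge p$, has density proportional to $(\det\Omega)^{(m-p-1)/2}$ (Muirhead, 1982, Chapter 5). For $m=p+1$ it is uniform. We may therefore realize $\Pi$ by setting $\omega_{ij}=u_i^\top u_j$, where $T$ and the unit vectors $u_1,\dots,u_p\in\mathbb R^{p+1}$ have joint density proportional to
$$
\prod_{i<j}\theta_{ij}^{1/2}\exp\{-\varphi(T_{ij}-2\log t)-p\,\theta_{ij}(u_i^\top u_j)^2/2\}. \tag{1}
$$
No constraint remains in (1). Given $T$ and the other vectors, $u_i$ has the Bingham density on the sphere proportional to
$$
\exp(-p\,u^\top A_iu/2),\qquad A_i=\sum_{j\ne i}\theta_{ij}u_ju_j^\top. \tag{2}
$$
This is the counterpart, for the prior, of the column update in the samplers of Wang (2012) and Li, Craig and Bhadra (2019).

## 3 The Normalizing Constant

The answer is parameterized by a number $L\in[2,4]$, which will be the upper edge of the limiting spectrum. Define
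$$
s(L)=\frac{12L-L^2-16}{16},\qquad \gamma(L)=\frac{16(L-2)^2}{L^3},\qquad a(L)=\frac{\gamma(L)}{s(L)},
$$
$$
\Lambda(L)=\frac12\log\frac{16s(L)}{L^2}+2-\frac{18}{L}+\frac{44}{L^2}-\frac{32}{L^3}.
$$
For $a\ge0$, let $f_{t,a}$ be the density proportional to $f_t(x)\exp(-ax^2/2)$, and let $m_t(a)$ be its variance. Consider the equation
$$
m_t\{a(L)\}=s(L). \tag{3}
$$

As $L$ goes from 2 to 4, $s$ increases from $1/4$ to 1, while $\gamma$ and $a$ increase from 0 to 1. For $a$, this follows from
$$
\frac{a'(L)}{a(L)}=\frac{(6-L)(4-L)(3L-4)}{16L(L-2)s(L)}.
$$
The function $m_t$ is strictly decreasing, with $m_t(0+)=t^2\sigma^2$. Also $m_t(a)<1/a$, because $f_{t,a}$ is a mixture of normal densities with variances $1/(\theta+a)$. Thus (3) has a solution $L_t\in(2,4)$ if and only if $t\sigma>1/2$, and the solution is unique.

**Theorem 3.1.** *Under the model of Section 2.1 and Condition A, for every fixed $t>0$,*
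$$
\lim_{p\to\infty}N^{-1}\log c_p(t)=-\mathcal R(t).
$$
*If $t\sigma\le1/2$, then $\mathcal R(t)=0$. If $t\sigma>1/2$, then*
$$
\mathcal R(t)=-\log\int f_t(x)\exp\{-a(L_t)x^2/2\}\,dx+\Lambda(L_t)>0, \tag{4}
$$
*and $t\mathcal R'(t)=\gamma(L_t)$. The function $\mathcal R$ is continuous, with $\mathcal R(0+)=0$.*

Equivalently, let $W$ be symmetric with zero diagonal and independent upper entries of density $f$. Then, for every $y>0$,
$$
\lim_{p\to\infty}N^{-1}\log\Pr\{\lambda_{\max}(W)\le y\sqrt p\}=-\mathcal R(1/y).
$$

For the horseshoe, the integral in (4) is elementary. With $\kappa=a(L_t)t^2$, it equals
$$
Z(\kappa)=\frac2\pi\int_0^\infty\frac{d\lambda}{(1+\lambda^2)\sqrt{1+\kappa\lambda^2}}=\frac{2\arccos\sqrt\kappa}{\pi\sqrt{1-\kappa}},
$$
continued analytically to $\kappa\ge1$. Equation (3) becomes $\gamma(L)=-2\kappa Z'(\kappa)/Z(\kappa)$. As $t\to0$ we have $L_t\to2$, and this equation gives $a(L_t)\sim64t^2/\pi^2$ and $\mathcal R(t)\sim8t^2/\pi^2$.

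Formula (4) can be checked against the known volume of the set of correlation matrices (Lewandowski, Kurowicka and Joe, 2009):
$$
\mathrm{vol}(K)=p^{N/2}\prod_{k=1}^{p-1}\Big(\int_0^\pi\sin^k y\,dy\Big)^k=\exp\Big[N\Big\{\tfrac12\log(2\pi)+\tfrac14+o(1)\Big\}\Big]. \tag{5}
$$
For bounded $f$ and $t\to\infty$, (4) gives $-\mathcal R(t)=\log\{f(0)/t\}+\frac12\log(2\pi)-\Lambda(4)+o(1)$. Since $\Lambda(4)=-1/4$, this matches (5). The proof uses (5) only through the bound $\mathrm{vol}(K)\le C^N$.

## 4 Marginals and Spectrum of the Truncated Prior

Put $a_t=a(L_t)$ if $t\sigma>1/2$, and $a_t=0$ otherwise.

**Theorem 4.1.** *Assume the model of Section 2.1 and Condition A, and fix $t>0$. Under $\Pi$, as $p\to\infty$:*

*(1) Any fixed number of distinct entries $\sqrt p\,\omega_{ij}$, $i<j$, converge jointly in distribution to independent variables with density $f_{t,a_t}$.*

*(2) If $t\sigma>1/2$, the empirical eigenvalue distribution of $\Omega$ converges weakly, in probability, to the law with density*
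$$
\frac{4}{\pi L^3}\{2(4-L)y+L(L-2)\}\sqrt{\frac{L-y}{y}},\qquad 0<y<L=L_t. \tag{6}
$$

*(3) If $t\sigma>1/2$, then $\max_{j\ne1}|\omega_{1j}|=O_P\{(\log p/p)^{1/2}\}$.*

For the horseshoe, $f_{t,a_t}$ is a regularized horseshoe. Piironen and Vehtari (2017) introduced such priors to limit large coefficients, and the form obtained here is that of Nishimura and Suchard (2019). In the graphical model the constraint imposes this regularization, with slab variance $1/(a_tp)$ on the scale of $\omega_{ij}$. Part (3) shows that a typical row has no entry of constant order.

The density (6) moves from a semicircle at $L=2$ to the Marchenko–Pastur density with ratio one at $L=4$. For every $L>2$ it is unbounded at zero, so prior draws are close to singular.

For larger global scales, the pole also disappears from the limit.

**Corollary 4.2.** *Assume Condition A and a unit diagonal. Suppose that $f$ is slowly varying at the origin, as the horseshoe and Laplace densities are. If $\tau\sqrt p\to\infty$, then $\sqrt p\,\omega_{12}$ converges in distribution to $\mathrm{Normal}(0,1)$ under $\Pi$.*

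In particular, for fixed $\tau$, the truncated horseshoe has the same limiting marginal as the uniform distribution on correlation matrices.

## 5 Hyperpriors, Random Diagonals and the Posterior

Li, Craig and Bhadra (2019) give $\tau$ a half-Cauchy prior, and their update for $\tau$ corresponds to truncating the joint law of all parameters. With a unit diagonal, the resulting prior density of $\tau$ is proportional to $c_p(\tau\sqrt p)/(1+\tau^2)$.

**Corollary 5.1.** *Under Condition A, this prior satisfies $N^{-1}\log\Pr(\tau>t/\sqrt p)\to-\mathcal R(t)$ for every $t>0$.*

For the horseshoe, the nominally diffuse hyperprior therefore forces $\tau\sqrt p\to0$ before any data are seen.

The next result relaxes the unit diagonal and adds data. For $n$ observations with scatter matrix $S$, write $\ell(\Omega)=(\det\Omega)^{n/2}\exp\{-\mathrm{tr}(S\Omega)/2\}$ on the positive definite cone, and $\ell(\Omega)=0$ elsewhere.

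**Theorem 5.2.** *Assume Condition A and $\tau=t/\sqrt p$ with $t$ fixed. Before truncation, let the diagonal entries be independent of each other and of the other parameters, with a fixed common law on $(0,1]$ whose support contains 1. Suppose that $n=o(p)$ and $\mathrm{tr}\,S=o(p^2)$.*

*(1) With expectation under the untruncated prior, $N^{-1}\log\mathrm E\,\ell(\Omega)\to-\mathcal R(t)$.*

*(2) For every bounded continuous $h$ and $\epsilon>0$, there is $\delta>0$ such that, for large $p$, the event*
$$
\Big|N^{-1}\sum_{i<j}h(\sqrt p\,\omega_{ij})-\int hf_{t,a_t}\Big|>\epsilon
$$
*has posterior probability at most $\exp(-\delta p^2)$.*

*(3) If $t\sigma>1/2$, a bound of the same form holds for the event $\lambda_{\min}(\Omega)>\epsilon$.*

The case $n=0$, $S=0$ extends the rate and the limiting marginal to a flat prior on a bounded interval. For $n=o(p)$, the condition on $S$ holds in probability whenever the true variances are bounded. The posterior then retains the distortion caused by truncation, even if the true precision matrix is the identity.

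## 6 Conclusions

Under Condition A, with a unit diagonal and $\tau$ of order $p^{-1/2}$, one scalar equation describes the effect of positive definiteness. It gives the exponential rate of the normalizing constant and the normal factor acquired by each entry. Beyond the threshold $t\sigma=1/2$, it also gives the limiting spectrum. For the horseshoe, arguments based on the tails of the untruncated density need additional justification in this regime.

Several questions remain open. We have not treated unequal fixed diagonals or spike-and-slab priors. When $\tau=o(p^{-1/2})$, our results show only that $\log c_p=o(p^2)$. Our method also does not describe the posterior when $n$ is proportional to $p$, because the likelihood breaks the sign symmetry behind Theorem 2.1.

# Supplementary Material

Expectations are under $\Pi$ unless stated otherwise. We write $\Pi_T$ for the conditional law of $x$ given $T$, and $\zeta_e=\theta_e^{1/2}x_e$. For a matrix $\Gamma$, we write $\langle\Gamma\rangle=\mathrm{tr}(\Gamma)/p$, and $\|\Gamma\|_*$ for the sum of its singular values. A scalar added to a matrix means that multiple of the identity. Prékopa's theorem is the statement that marginals of log-concave functions are log-concave.

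## S.1 Proof of Theorem 2.1

We use two known inequalities for a standard normal vector conditioned on a bounded open convex set. For smooth $h$,
$$
\mathrm{Var}\,h\le\mathrm E|\nabla h|^2,\qquad\text{and}\qquad \mathrm{Var}\,h\le\tfrac12\mathrm E|\nabla h|^2\quad\text{if }\mathrm E\nabla h=0. \tag{S.1}
$$
The first is due to Brascamp and Lieb (1976), and the second to Cordero-Erausquin, Fradelizi and Maurey (2004). Neither requires the set to be symmetric.

Under $\Pi_T$, the vector $\zeta$ has such a law. Changing the signs of all $x_{ij}$ with a given $i$ preserves $\Pi_T$, so $\mathrm E(\zeta\mid T)=0$. The first inequality then gives
$$
\mathrm E(\zeta_e^2\mid T)\le1,\qquad \mathrm E(\zeta_e^4\mid T)\le5. \tag{S.2}
$$
The same argument applies if some coordinates of $x$ are conditioned to be zero.

Up to a constant,
$$
\log P(T)=-\tfrac12\sum_eT_e+\log\int_K\exp\Big(-\tfrac12\sum_e\theta_ex_e^2\Big)dx .
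$$
Hence $\partial\log P/\partial T_e=\{\mathrm E(\zeta_e^2\mid T)-1\}/2$, and the second derivative in a direction $w$ is
$$
\tfrac14\mathrm{Var}\Big(\sum_ew_e\zeta_e^2\,\Big|\,T\Big)-\tfrac12\sum_ew_e^2\,\mathrm E(\zeta_e^2\mid T).
$$
The gradient of $\sum_ew_e\zeta_e^2$ has mean zero, so the second inequality in (S.1) makes this nonpositive. It follows that $P(T)\exp\{-\sum_e\varphi(T_e-2\log t)\}$ is jointly log-concave in $(T,\log t)$. Prékopa's theorem completes the proof. ∎

The first derivatives of $\log P$ are bounded, so we may differentiate $c_p$ under the integral:
$$
\frac{d\log c_p(t)}{d\log t}=-N\bar\gamma_p(t),\qquad \bar\gamma_p(t)=1-\mathrm E\zeta_{12}^2\in[0,1]. \tag{S.3}
$$
By concavity and differentiability of $\log c_p$ in $\log t$, the function $\bar\gamma_p$ is nondecreasing and continuous.

## S.2 Concentration of the Truncated Prior

**Lemma S.1.** *There are positive constants $\eta_0,\kappa_0,C$, not depending on $p$ or $t$, such that*
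$$
\tfrac12\Big(\int_{-\eta_0}^{\eta_0}f_t\Big)^N\le c_p(t)\le(C/t)^{\kappa_0N}.
$$
*The laws of $(T_{12},x_{12})$ under $\Pi$ are tight, uniformly in $p$ and in $t$ in compact subsets of $(0,\infty)$.*

*Proof.* Condition the untruncated prior on $\max_e|x_e|\le\eta_0$. The entries remain independent and symmetric, so the expected spectral norm of $\Omega-I$ is at most an absolute constant times $\eta_0$ (Vershynin, 2018, Section 4.4). For small $\eta_0$, Markov's inequality gives the lower bound.

A log-concave density has exponential tails, so $\lambda_{12}$ has a finite negative moment before truncation. By Minkowski's inequality, $f\in L^q$ for some $q>1$. Put $\kappa_0=1-1/q$. Hölder's inequality gives $c_p(t)\le(t^{-\kappa_0}\|f\|_q)^N\mathrm{vol}(K)^{\kappa_0}$, and (5) gives the upper bound.

The Kullback–Leibler divergence of $\Pi$ from the untruncated prior is $-\log c_p(t)$. The latter is a product measure, so by superadditivity and exchangeability,
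$$
\mathrm{KL}\{\text{truncated law of }(T_{12},x_{12})\,\|\,\text{untruncated law}\}\le-N^{-1}\log c_p(t). \tag{S.4}
$$
This is the argument of Carter and Rossell (2026, Proposition 4). The right side is bounded for $t$ in a compact set, which gives tightness. ∎

In the rest of this section, $t$ lies in a fixed compact subset of $(0,\infty)$.

**Lemma S.2.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. If $\Pi(\mathcal A)\ge\exp(-\delta N)$, there is a coupling of $(T,x)\sim\Pi$ and $(T',x')\sim\Pi(\cdot\mid\mathcal A)$ such that*
$$
\mathrm E\,\#\{e:|T_e-T_e'|+|x_e-x_e'|>\epsilon\}\le\epsilon N .
$$
*If also $\Pi(\mathcal A)\ge\exp(-\delta p)$, the coupling satisfies $\mathrm E\,\#\{j:|T_{ij}-T'_{ij}|>\epsilon\}\le\epsilon p$ for every $i$.*

*Proof.* We use displacement concavity of entropy (McCann, 1997). If $(y,y')$ is an optimal coupling of two densities for a positive definite quadratic cost, the differential entropy of $(y+y')/2$ is at least the average of those of $y$ and $y'$. Suppose that $y$ has density $\exp(-U)$. The divergence of the law of the midpoint from that of $y$ is nonnegative, and therefore
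$$
\mathrm E\Big\{\frac{U(y)+U(y')}2-U\Big(\frac{y+y'}2\Big)\Big\}\le\tfrac12\mathrm{KL}(\text{law of }y'\,\|\,\text{law of }y). \tag{S.5}
$$
Write $\Pi'=\Pi(\cdot\mid\mathcal A)$ and $r=-\log\Pi(\mathcal A)$. By the chain rule, the divergence between the $T$-marginals and the mean conditional divergence $\mathrm E\,\mathrm{KL}(\Pi'_{T'}\|\Pi_{T'})$ add up to $r$.

*Coupling the scales.* Apply (S.5) to the $T$-marginals. By Theorem 2.1, the term $-\log P$ contributes a nonnegative amount to its left side. Thus $\mathrm E\sum_e\Delta(T_e,T_e')\le r/2$, where $\Delta$ is the midpoint gap of $\varphi(\cdot-2\log t)$.

Fix $M>0$ and $\eta\in(0,1)$. The gap increases as its second argument moves away from its first. By strict convexity, it is at least some $c(M,\eta)>0$ when $|T_e|\le M$ and $|T_e-T_e'|>\eta$. Let $J$ be the set of pairs with $|T_e|>M$ or $|T_e-T_e'|>\eta$. Then
$$
\mathrm E|J|\le N\,\Pi(|T_{12}|>M)+\frac{r}{2c(M,\eta)}. \tag{S.6}
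$$
The same bound holds for the part of $J$ in any one row, with $p$ in place of $N$.

*Coupling the entries.* Condition on $(T,T')$. Let $d$ be the Wasserstein distance between laws of $(x_e)_{e\notin J}$ for the squared cost $\sum_{e\notin J}\theta_e(x_e-x_e')^2$. Let $\Pi_T^0$ be $\Pi_T$ conditioned on $x_J=0$. We compare the five laws
$$
\Pi'_{T'},\quad\Pi_{T'},\quad\Pi^0_{T'},\quad\Pi^0_T,\quad\Pi_T
$$
in succession. Outside $J$, the weights $\theta_e$ and $\theta_e'$ differ by a factor of at most 3.

First, (S.5) gives $d^2(\Pi'_{T'},\Pi_{T'})\le12\,\mathrm{KL}(\Pi'_{T'}\|\Pi_{T'})$.

Second, the two divergences between $\Pi_T^0$ and $\Pi_{T'}^0$ add up to
$$
\tfrac12\sum_{e\notin J}(\theta_e-\theta_e')\Big(\int x_e^2\,d\Pi^0_{T'}-\int x_e^2\,d\Pi^0_T\Big).
$$
By (S.2), this is at most $\{\exp(\eta)-1\}N/2\le\eta N$. So (S.5) gives $d^2(\Pi^0_{T'},\Pi^0_T)\le4\eta N$.

Third, we claim that
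$$
d^2(\Pi_T^0,\Pi_T)\le6|J|. \tag{S.7}
$$
Write the density of $\Pi_T$ as $\exp\{-U(\xi,y)\}$, where $\xi=x_J$ and $y$ holds the other coordinates. Let $\exp\{-F(\xi)\}$ be the marginal density of $\xi$. The function $F$ is convex by Prékopa's theorem. Moreover, $F(\xi)$ is the minimum, over laws of $y$, of the mean of $U(\xi,y)$ minus the entropy. The minimum is attained at $\Pi_T(\cdot\mid\xi)$.

To bound $F(\xi/2)$, insert the midpoint of an optimal coupling of $\Pi_T(\cdot\mid\xi)$ and $\Pi_T^0$. Since $U-\frac12\sum_{e\notin J}\theta_ey_e^2$ is convex, displacement concavity gives
$$
\tfrac18d^2\{\Pi_T(\cdot\mid\xi),\Pi_T^0\}\le\tfrac12F(\xi)+\tfrac12F(0)-F(\xi/2).
$$
Now average over $\xi$. It has mean zero, so $F(0)\le\mathrm EF(\xi)$. By Jensen's inequality,
$$
\mathrm E\{F(\xi)-F(\xi/2)\}\le\log\int\exp\{-F(\xi/2)\}\,d\xi=|J|\log2 .
$$
Mixing the couplings over $\xi$ proves (S.7). In the same way, $d^2(\Pi_{T'},\Pi^0_{T'})\le18|J|$.

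The triangle inequality now yields a coupling with
$$
\mathrm E\sum_{e\notin J}\theta_e(x_e-x_e')^2\le C(r+\mathrm E|J|+\eta N),
$$
where $C$ is absolute. Choose $M$ large, then $\eta$ small, then $\delta$ small. By (S.6), the right side and $\mathrm E|J|$ become arbitrarily small multiples of $N$. Since $1/\theta_{12}$ is tight, Markov's inequality gives the first assertion. The row version of (S.6) gives the second. ∎

**Lemma S.3.** *Let $h$ be bounded and continuous on $\mathbb R^2$, and put $\bar h_e=h(T_e,x_e)-\mathrm Eh(T_e,x_e)$. For every $\epsilon>0$ there is $\delta>0$ such that, for all deterministic weights with $|w_e|\le2$,*
$$
\Pi\Big(\Big|\sum_ew_e\bar h_e\Big|>\epsilon N\Big)\le2\exp(-\delta N). \tag{S.8}
$$
*Consequently,*
$$
\max_{I_1,I_2\subset\{1,\dots,p\}}\Big|\sum_{i\in I_1,\ j\in I_2,\ i\ne j}\bar h_{ij}\Big|=o_P(p^2). \tag{S.9}
$$

*Proof.* Let $\mathcal A$ be the event that the sum in (S.8) exceeds $\epsilon N$. Suppose that $\Pi(\mathcal A)\ge\exp(-\delta N)$, and apply Lemma S.2 with a much smaller tolerance. By tightness and uniform continuity of $h$ on compact sets, the means of the sum under $\Pi$ and $\Pi(\cdot\mid\mathcal A)$ differ by less than $\epsilon N$. This contradicts the definition of $\mathcal A$. The lower tail is handled in the same way. A union bound over the $4^p$ choices of $(I_1,I_2)$ gives (S.9). ∎

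## S.3 The Full Conditional of One Column

The comparison with an angular normal law in the next proof is the one used for simulation by Kent, Ganeiber and Mardia (2018).

**Lemma S.4.** *Let $A$ be a singular positive semidefinite matrix of order $p+1$. Let $\gamma>0$ be the unique solution of $\langle(\gamma+A)^{-1}\rangle=1$, and put $G=(\gamma+A)^{-1}$. Let $u$ have density proportional to $\exp(-p\,u^\top Au/2)$ on the unit sphere. As $p\to\infty$:*

*(1) $u^\top Au-(1-\gamma)\to0$ in probability, uniformly in $A$.*

*(2) Fix $\gamma_0>0$. Uniformly over $A$ with $\gamma\ge\gamma_0$, matrices $\Gamma$ of bounded spectral norm, and unit vectors $w$:*

- *$u^\top\Gamma u-\langle G\Gamma\rangle\to0$ in probability;*
- *the bounded Lipschitz distance between the law of $\sqrt p\,u^\top w$ and $\mathrm{Normal}(0,w^\top Gw)$ tends to zero;*
- *$\Pr(\sqrt p\,|u^\top w|>y)\le C\exp(-y^2/C)$ for all $y>0$, where $C$ depends only on $\gamma_0$.*

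*Proof.* Let $\xi$ be standard normal in $\mathbb R^{p+1}$, and put $Y=G^{1/2}\xi/\sqrt p$. The density of $Y/|Y|$ is proportional to $q^{-(p+1)/2}$, where $q=u^\top G^{-1}u=\gamma+u^\top Au$. The law of $u$ is therefore that of $Y/|Y|$ reweighted by
$$
\psi(q)=q^{(p+1)/2}\exp\{-p(q-1)/2\}.
$$
Before reweighting, $q=|\xi|^2/(p|Y|^2)$. Also $|Y|^2$ is a weighted sum of independent $\chi_1^2$ variables whose weights add up to one.

For (1), fix a small $\epsilon$. At most $\epsilon^{-3}$ weights exceed $\epsilon^3$. With probability bounded below in terms of $\epsilon$ alone, all the corresponding variables are within $\epsilon/2$ of one. The rest of the sum has variance at most $2\epsilon^3$, so it is within $\epsilon/2$ of its mean with probability at least $1-8\epsilon$. Hence, before reweighting, $\Pr(|q-1|\le3\epsilon)\ge c(\epsilon)>0$ for large $p$.

On this event $\psi(q)\ge\exp(-C\epsilon^2p-C)$. On $|q-1|\ge\epsilon'$ we have $\psi(q)\le\exp\{-c'(\epsilon')p\}$ for large $p$. Taking $\epsilon$ much smaller than $\epsilon'$ proves (1).

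For (2), we have $\mathrm{Var}|Y|^2\le2/(\gamma_0p)$, so $\sqrt p(q-1)$ is tight before reweighting. The function $\psi$ is uniformly bounded, and $\psi(q)=\exp\{-p(q-1)^2/4\}+o(1)$ when $\sqrt p(q-1)$ is bounded. Thus the law of $u$ has density at most $C$ with respect to that of $Y/|Y|$.

The first claim follows because $Y^\top\Gamma Y$ has mean $\langle G\Gamma\rangle$ and variance $O(1/p)$. For the third, only $y\le\sqrt p$ matters. It follows from the normal tail of $\sqrt p\,Y^\top w$ and the Chernoff bound $\Pr(|Y|<1/2)\le\exp(-p/C)$.

For the second, $\sqrt p\,Y^\top w$ is exactly $\mathrm{Normal}(0,w^\top Gw)$. In a suitable orthonormal basis it depends on one coordinate of $\xi$. Resampling that coordinate changes $q$ by $O_P(1/p)$, and so changes $\psi(q)$ by $o_P(1)$. The weight is therefore asymptotically independent of $\sqrt p\,Y^\top w$. Since $|Y|\to1$ in probability, the claim follows. ∎

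## S.4 The Limiting Equations

**Proposition S.5.** *Suppose that, along a sequence of dimensions, $t_p\to t\in(0,\infty)$ and $\bar\gamma_p(t_p)\to\gamma>0$. Then $t\sigma>1/2$ and $\gamma=\gamma(L_t)$. Along this sequence, $x_{12}$ converges in distribution to $f_{t,a_t}$, and parts (2) and (3) of Theorem 4.1 hold.*

*Proof.* The asserted limits depend only on $t$, so we may pass to subsequences freely. We use the representation (1).

*Step 1: all columns have the same multiplier.* Let $\gamma_i$ solve $\langle(\gamma_i+A_i)^{-1}\rangle=1$. Note that $u_i^\top A_iu_i=p^{-1}\sum_{j\ne i}\zeta_{ij}^2$.

Apply (S.9) to $h=\min(\zeta^2,M)$, with $I_2$ the set of all indices. Take $I_1$ to be the rows with a positive centered sum, and then the remaining rows. Letting $M\to\infty$ and using (S.2), we get
$$
p^{-1}\sum_i|u_i^\top A_iu_i-(1-\gamma)|\to0
$$
in probability. By exchangeability and Lemma S.4(1), $\gamma_i\to\gamma$ in probability for each $i$.

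We can therefore use Lemma S.4(2), conditionally on $T$ and the other vectors, with $G_i=(\gamma+A_i)^{-1}$. Also $\langle G_i\rangle\to1$ in probability. The tail bound in that lemma and a union bound prove Theorem 4.1(3). The tail bound also gives
$$
\mathrm E\big(x_{ij}^4\,1\{\gamma_i\ge\gamma/2\}\big)\le C. \tag{S.10}
$$

*Step 2: normalized traces concentrate.* Fix $z<0$, and put
$$
B=\sum_ju_ju_j^\top,\qquad H=(B-z)^{-1}.
$$
The matrix $B$ has the eigenvalues of $\Omega$ and one more zero. Define $A_i^M$ and $G_i^M$ by replacing $\theta_{ij}$ with $\theta_{ij}^M=\min(\theta_{ij},M)$. Comparing ranks gives
$$
\|G_i-G_i^M\|_*\le\gamma^{-1}\#\{j:\theta_{ij}>M\}. \tag{S.11}
$$

Let $\Phi$ be the normalized trace of a fixed product of matrices from $H,G_1,G_2,G_1^M$. It is bounded and invariant under rotation of all the vectors, so it is a function of $(T,x)$. We claim that $\mathrm{Var}\,\Phi\to0$. It suffices to show that $\mathrm E(\Phi\mid\mathcal A)-\mathrm E\Phi\to0$ for events $\mathcal A$ whose probabilities stay bounded below.

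Use the coupling of Lemma S.2, with tolerance tending to zero. Let $I_0$ contain the indices for which the multipliers in both copies are at least $\gamma/2$. By Step 1, it omits $o_P(p)$ indices. The bound (S.10) holds for both copies, with a larger constant for the second. Together with Lemma S.2, this shows that the principal submatrices on $I_0$ satisfy $\|\Omega_{I_0}-\Omega'_{I_0}\|_F^2=o_P(p)$.

The inequality of Powers and Størmer (1970), followed by Cauchy–Schwarz, gives
$$
\|\Omega_{I_0}^{1/2}-(\Omega'_{I_0})^{1/2}\|_F^2\le\|\Omega_{I_0}-\Omega'_{I_0}\|_*\le\sqrt p\,\|\Omega_{I_0}-\Omega'_{I_0}\|_F=o_P(p).
$$
Rotate each family so that its vectors indexed by $I_0$ are the columns of the corresponding square root, padded with zeros. Then $\sum_j|u_j-u_j'|^2=o_P(p)$.

It follows that $\|B-B'\|_*=o_P(p)$. The row assertion of Lemma S.2 similarly gives $\|A_i^M-(A_i^M)'\|_*=o_P(p)$ for $i=1,2$ and every fixed $M$. By the resolvent identity, the same holds for $H$ and $G_i^M$. By (S.11) and tightness, it holds for $G_i$. Thus $\Phi-\Phi'\to0$ in probability, which proves the claim.

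Pass to a subsequence along which the mean eigenvalue distribution converges. This is possible because these distributions lie on $[0,\infty)$ and have mean one. Let $g(z)=\int(y-z)^{-1}\nu(dy)$ be the Stieltjes transform of the limit $\nu$. Along a further subsequence, for all rational $z<0$,
$$
\langle H\rangle\to g,\qquad\langle G_2G_1\rangle\to v,\qquad\langle G_1H\rangle\to q,\qquad\langle G_2HG_1\rangle\to k
$$
in probability, with deterministic limits. For integer $M$, define $v_M,q_M,k_M$ in the same way, with $G_1^M$ in place of $G_1$. By (S.11), they tend to $v,q,k$ as $M\to\infty$.

*Step 3: the law of one entry.* A superscript $(j)$ means that the term containing $u_j$ is deleted from $A_1$, $A_1^M$ or $B$. Such a deletion changes the normalized traces above by $O(1/p)$. The matrix $G_1^{(2)}$ does not involve $u_2$. Lemma S.4(2), applied to $u_2$, therefore gives $u_2^\top G_1^{(2)}u_2\to v$ in probability.

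The multiplier of $A_1^{(2)}$ also tends to $\gamma$. Indeed, deletion changes $\langle(\gamma_1+A_1)^{-1}\rangle$ by at most $1/(p\gamma_1)$. On the other hand, $y\mapsto1/\langle(y+A)^{-1}\rangle$ has derivative at least $p/(p+1)$ for every positive semidefinite $A$.

Condition on everything except $(u_1,T_{12})$. By (1), this pair has the Bingham law with matrix $A_1^{(2)}$, multiplied by the weight
$$
\theta_{12}^{1/2}\exp\{-\varphi(T_{12}-2\log t_p)-\theta_{12}x_{12}^2/2\}\,dT_{12}.
$$
Under that Bingham law, $x_{12}$ is asymptotically $\mathrm{Normal}(0,v)$. On $|T_{12}|\le M$, the weight is positive, bounded and continuous. Since $M$ is arbitrary and the laws are tight, the limit law of $(T_{12},x_{12})$ is proportional to
$$
\theta^{1/2}\exp\{-\varphi(T-2\log t)-\theta x^2/2\}\,dT\ \mathrm{Normal}(0,v)(dx).
$$

If $v=0$, then $\zeta_{12}\to0$ in probability, and (S.2) gives $\gamma=1$. But then $I-G_i$ is positive semidefinite with normalized trace tending to zero, which forces $v=1$. Hence $v>0$.

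Put $a=1/v$. In the limit, $x$ has density $f_{t,a}$, and $x\mid\theta\sim\mathrm{Normal}\{0,1/(\theta+a)\}$. With expectations under this limit, define
$$
s=m_t(a)=\mathrm E\frac1{\theta+a},\qquad b=\frac1s\,\mathrm E\frac{\theta}{\theta+a}>0 .
$$
By (S.2), $\mathrm E\zeta_{12}^2\to bs$. Therefore
$$
\gamma=1-bs=as. \tag{S.12}
$$

*Step 4: the equation for the spectrum.* For $j\ne1$, two applications of the Sherman–Morrison formula give
$$
u_j^\top HG_1^Mu_j=\frac{u_j^\top H^{(j)}G_1^{M,(j)}u_j}{(1+u_j^\top H^{(j)}u_j)(1+\theta_{1j}^M\,u_j^\top G_1^{M,(j)}u_j)} .
$$
By Lemma S.4(2) and Step 2, this equals $k_M/\{(1+q)(1+\theta^M_{1j}v_M)\}+o_P(1)$. Likewise, $u_j^\top Hu_j\to q/(1+q)$ in probability.

Insert these limits into the exact identities
$$
\begin{aligned}
\langle H\rangle&=\gamma\langle HG_1^M\rangle+p^{-1}\textstyle\sum_{j\ne1}\theta_{1j}^M\,u_j^\top HG_1^Mu_j,\\
\langle G_1^M\rangle+z\langle HG_1^M\rangle&=p^{-1}\textstyle\sum_ju_j^\top HG_1^Mu_j,\\
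\langle I\rangle+z\langle H\rangle&=p^{-1}\textstyle\sum_ju_j^\top Hu_j .
\end{aligned}
$$
For fixed $M$, all summands are bounded. Take expectations, let $p\to\infty$, and then let $M\to\infty$. The last limit is justified by $v>0$. We obtain
$$
g=\gamma q+\frac{k}{1+q}\,\mathrm E\frac{\theta}{1+\theta v},\qquad 1+zq=\frac{k}{1+q}\,\mathrm E\frac1{1+\theta v},\qquad 1+zg=\frac q{1+q}.
$$
The first two equations give $g=\gamma q+b(1+zq)$. The third gives $q=-1-1/(zg)$. Hence
$$
g^2+\{\gamma+b(z-1)\}g+b+\gamma/z=0. \tag{S.13}
$$
By analytic continuation, this holds for all $z\in\mathbb C\setminus[0,\infty)$.

*Step 5: solving the equation.* Put $D(z)=2g(z)+\gamma+b(z-1)$. By (S.13),
$$
zD(z)^2=z(bz+\gamma-b)^2-4bz-4\gamma .
$$
The cubic on the right is negative at zero, so it has a positive root. Since $D$ is analytic off $[0,\infty)$, every root outside $[0,\infty)$ has even multiplicity.

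Suppose that all three roots $z_1\le z_2\le z_3$ are positive. As $D(z)\sim bz$ at infinity, we have $D(z)=bz^{-1/2}\prod_l(z-z_l)^{1/2}$ in the upper half-plane, with principal branches. Its boundary values on $(0,z_1)$ have negative imaginary part. This is impossible, since $g$ is a Stieltjes transform.

The cubic therefore equals $b^2(z+c)^2(z-L)$ for some $c,L>0$. By Stieltjes inversion, $\nu$ has density
$$
\frac b{2\pi}(y+c)\sqrt{\frac{L-y}y},\qquad0<y<L .
$$
The coefficient of $1/z$ in (S.13) shows that $\nu$ has mean one. The conditions on its mass and mean read
$$
b\Big(\frac{L^2}{16}+\frac{cL}4\Big)=1,\qquad b\Big(\frac{L^3}{32}+\frac{cL^2}{16}\Big)=1 .
$$
Their solution is
$$
c=\frac{L(L-2)}{2(4-L)},\qquad b=\frac{16(4-L)}{L^3},
$$
and $c>0$ forces $2<L<4$. The density is then (6).

The constant term of the cubic gives $\gamma=b^2c^2L/4=\gamma(L)$. By (S.12), $s=(1-\gamma)/b=s(L)$ and $a=a(L)$. Since $s=m_t(a)$, the number $L$ solves (3). Thus $t\sigma>1/2$ and $L=L_t$. ∎

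## S.5 Proofs of Theorems 3.1 and 4.1

*The limit of $\bar\gamma_p$.* If $t\sigma\le1/2$, Proposition S.5 shows that $\bar\gamma_p(t)\to0$. If $t\sigma>1/2$, it shows that every limit point is either $0$ or $\gamma(L_t)$. We now exclude zero.

By (S.3), monotonicity of $\bar\gamma_p$, and Lemma S.1, every $t_1>1$ satisfies
$$
\bar\gamma_p(t_1)\log t_1\ge N^{-1}\log\{c_p(1)/c_p(t_1)\}\ge\kappa_0\log t_1-C .
$$
Fix $t_1>t$ so large that $\bar\gamma_p(t_1)\ge\kappa_0/2$ for all $p$. By the implicit function theorem, $t'\mapsto L_{t'}$ is smooth where $t'\sigma>1/2$. Choose $\epsilon>0$ smaller than $\kappa_0/2$ and smaller than the minimum of $\gamma(L_{t'})$ over $[t,t_1]$.

Suppose that $\bar\gamma_p(t)\to0$ along a subsequence. By continuity, there are $t_p\in[t,t_1]$ with $\bar\gamma_p(t_p)=\epsilon$. Applying Proposition S.5 to a convergent subsequence of $t_p$ contradicts the choice of $\epsilon$. Hence $\bar\gamma_p(t)\to\gamma(L_t)$.

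*Proof of Theorem 3.1.* Put $t_*=1/(2\sigma)$, which is zero if $\sigma=\infty$. Integrate (S.3) from a small $t_0$ to $t$, and let $p\to\infty$. By Lemma S.1, $\limsup_p|N^{-1}\log c_p(t_0)|\to0$ as $t_0\to0$. It follows that $-N^{-1}\log c_p(t)$ tends to zero for $t\le t_*$, and to
$$
\int_{t_*}^t\gamma(L_y)\,\frac{dy}y \tag{S.14}
$$
for $t>t_*$.

It remains to identify (S.14) with (4). Direct differentiation gives
$$
\Lambda'(L)=\frac{s'(L)}{2s(L)}-\frac1L+\frac{18}{L^2}-\frac{88}{L^3}+\frac{96}{L^4}=-\frac12s(L)a'(L).
$$
Consider
$$
-\log\int f(y)\exp\{-a(L)t^2y^2/2\}\,dy+\Lambda(L).
$$
Its partial derivative in $L$ is $a'(L)[m_t\{a(L)\}-s(L)]/2$, which vanishes at $L_t$. Its partial derivative in $\log t$ at $L_t$ is $a(L_t)s(L_t)=\gamma(L_t)$. Thus (4) and (S.14) have the same derivative.

For every fixed $a>0$, the limit of $m_t(a)$ as $t\downarrow t_*$ is less than $1/4$. By (3), $L_t\to2$ as $t\downarrow t_*$. Since $a(2)=\Lambda(2)=0$, the expression (4) tends to zero. It therefore equals (S.14), and the remaining assertions follow from (S.14). ∎

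*Proof of Theorem 4.1.* When $t\sigma>1/2$, Proposition S.5 gives parts (2) and (3) and the limit of one entry. When $t\sigma\le1/2$, the limit of one entry follows from (S.4) and $\mathcal R(t)=0$.

For independence, take distinct pairs $e_1,\dots,e_r$ and bounded continuous $h_1,\dots,h_r$. By exchangeability, $\mathrm E\prod_lh_l(x_{e_l})$ is the expected average of this product over all injective relabelings of the indices involved.

Fix all labels except those of the two ends of $e_1$. The product of the other factors is then a bounded function of the first end times a bounded function of the second. A bilinear form on a product of cubes is extremal at vertices, so (S.9) allows us to replace $h_1(x_{e_1})$ by its mean, with error $o(1)$. Repeating this for the other factors proves part (1). ∎

## S.6 Proof of Corollary 4.2

By slow variation, $f(x/t)/f(1/t)\to1$ for $x\ne0$ as $t\to\infty$. The ratio is at most one for $|x|\ge1$, by monotonicity. It is at most $C|x|^{-1/2}$ for $|x|<1$ and large $t$, by Potter's bound. Dominated convergence gives $m_t(a)\to1/a$ for each $a>0$. Since $a(L)s(L)<1$ for $L<4$, equation (3) implies $L_t\to4$ and $\gamma(L_t)\to1$.

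By monotonicity, $\bar\gamma_p(t_p)\to1$ whenever $t_p\to\infty$. Hence $\mathrm E\,u_i^\top A_iu_i\to0$, and Lemma S.4(1) gives $\gamma_i\to1$ in probability. Put $G_i=(1+A_i)^{-1}$. Then $I-G_i$ is positive semidefinite, and $\langle I-G_i\rangle\to0$ in probability and in mean.

By Lemma S.4(2), $v_j=u_j^\top G_1^{(j)}u_j\to1$ in probability for $j\ne1$. The Sherman–Morrison formula gives
$$
\langle I-G_1\rangle=\langle G_1A_1\rangle=\frac1p\sum_{j\ne1}\frac{\theta_{1j}v_j}{1+\theta_{1j}v_j}.
$$
By exchangeability, $\theta_{12}\to0$ in probability. Therefore $u_2^\top G_1u_2=v_2/(1+\theta_{12}v_2)\to1$. Applying Lemma S.4(2) to $u_1$, with $w=u_2$, completes the proof. ∎

## S.7 Proofs of Corollary 5.1 and Theorem 5.2

*Proof of Corollary 5.1.* The function $c_p$ is nonincreasing. Fix $\epsilon>0$, and integrate $c_p(\tau\sqrt p)$ against the half-Cauchy density. For some $C>0$, the integral over $\tau>t/\sqrt p$ lies between $c_p(t+\epsilon)/(C\sqrt p)$ and $c_p(t)$. The integral over all $\tau$ lies between $c_p(\epsilon)/(C\sqrt p)$ and one. Apply Theorem 3.1 and let $\epsilon\to0$. ∎

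*Proof of Theorem 5.2.* Write $\Omega=\mathrm{diag}(\Omega)+X$. If $\Omega$ is positive definite, then so is $I+X$, and $\ell(\Omega)\le1$ by Hadamard's inequality. Thus, for any event $\mathcal A$ determined by $x$,
$$
\mathrm E\{\ell(\Omega)1_{\mathcal A}\}\le c_p(t)\,\Pi(\mathcal A), \tag{S.15}
$$
where the expectation is under the untruncated prior.

For a lower bound, fix $\eta\in(0,1)$ and let $\beta=\Pr(\omega_{11}>1-\eta/2)>0$. Restrict the expectation to $\min_i\omega_{ii}>1-\eta/2$ and $x\in(1-\eta)K$. On this set, $\lambda_{\min}(\Omega)\ge\eta/2$.

Substitute $x=(1-\eta)\tilde x$, and use $f_t\{(1-\eta)y\}\ge f_t(y)$. The vector $\tilde x$ has mean zero under $\Pi$, so Jensen's inequality gives
$$
\mathrm E\,\ell(\Omega)\ge\beta^p(1-\eta)^N(\eta/2)^{np/2}\exp(-\mathrm{tr}\,S/2)\,c_p(t).
$$
Since $\eta$ is arbitrary, this and (S.15) show that $\mathrm E\,\ell(\Omega)=c_p(t)\exp\{o(N)\}$. This proves part (1).

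It also shows that the posterior probability of $\mathcal A$ is at most $\exp\{o(N)\}\Pi(\mathcal A)$. Part (2) now follows from (S.8) and Theorem 4.1(1).

For part (3), we may take $\epsilon<1$. We have $\lambda_{\min}(\Omega)\le\lambda_{\min}(I+X)$, and
$$
\Pi\{\lambda_{\min}(I+X)>\epsilon\}=c_p\{t/(1-\epsilon)\}/c_p(t).
$$
This is exponentially small in $N$, because $\mathcal R$ is strictly increasing where $t\sigma>1/2$. ∎
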